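\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tc}{t_{\chi}}

\begin{document}
\title{Perfect Privacy under a Hard Erasure Budget for Markovian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the release of a trajectory $X_0,\dots,X_N$ of a known finite ergodic Markov chain, with entries erased so that the output is independent of $X_0$. Ye, Liu, Parag and El Rouayheb showed that erasing a random initial window minimizes the expected number of erasures, and that this expectation is bounded in $N$. We ask whether the number of erasures can be bounded with probability one. Window mechanisms and causal mechanisms cannot achieve this if the transition matrix $P$ has an eigenvalue other than $0$ and $1$. We show that unrestricted mechanisms always can, and we determine the optimal budget within absolute constant factors. It is the minimum of $N+1$ and the first time $t$ at which any two rows of $P^t$ are within $\chi^2$-divergence one. For reversible chains, this time is of the order of the uniform mixing time. Our mechanism erases at most three intervals. The converse uses only pairwise couplings, so the result also characterizes this mixing time by couplings. Finally, the mean can be kept within a factor $1+\epsilon$ of its optimum at an extra budget logarithmic in $1/\epsilon$, and a three-state chain shows that this extra budget can be necessary.
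\end{abstract}

\section{Introduction}

Suppose that the owner of a record $X_0,\dots,X_N$ must keep the entry $X_0$ secret, and may withhold entries but never alter them. If the entries are correlated, withholding $X_0$ alone is not enough. Ye, Liu, Parag and El Rouayheb \cite{source} studied this problem for a Markov chain
\[
X_0\to X_1\to\cdots\to X_N,
\]
under the requirement that the released record $Y$ satisfy
\begin{equation}\label{eq:pp}
I(X_0;Y)=0 .
\end{equation}
Their mechanisms erase an initial window of random length. The best window minimizes the \emph{average} number of erasures, and this average stays bounded as $N$ grows.

An average gives no guarantee for an individual record. Take the binary chain that changes state with probability $1/3$. The optimal window erases fewer than $3/2$ entries on average, but it erases the whole record with probability $3^{-N}$. An owner who has promised to deliver all but $K$ entries cannot truncate the window at $K$, since privacy would then fail. Indeed, \emph{every} private mechanism for this chain must erase $X_t$ with probability at least $3^{-t}$, however large $t$ is.

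These unavoidable erasures need not fall on the same record. For the chain above, there is a private mechanism that erases $X_0$ and \emph{at most one} other entry, for every $N$, and that still has the optimal average (Example~\ref{ex:binary}). In this paper, we show that a budget independent of $N$ suffices for every finite ergodic chain, and we find the smallest such budget up to absolute constants. It can exceed the optimal average by an arbitrarily large factor, even for two states.

\subsection{Related Works}

Redaction under perfect privacy was studied for genomic data by Ye, Cho and El Rouayheb \cite{ye2022}, who gave a sequential mechanism and proved that it has the optimal mean when the first state of a Markov chain is protected. The paper \cite{source} relates that mechanism to strong stationary times (SSTs) \cite{aldous1987} and bounds its mean spectrally. Ma{\ss}ny et al.\ \cite{massny2026} characterize the tradeoff between leakage and redaction for local mechanisms and binary Markov data. We know of no earlier almost sure bound, independent of $N$, on the number of erasures needed for \eqref{eq:pp} for general ergodic chains.

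Hard distortion constraints were studied by Liao, Kosut, Sankar and Calmon \cite{liao2018}, who give variational formulas for the least leakage at a given distortion. Our question is when that leakage is zero for the first state of a Markov source. The $\infty$-Wasserstein distance between conditional laws is used to calibrate additive noise in Pufferfish privacy \cite{song2017}. The recent work \cite{deng2026} calibrates noise for Markov data through the expected cost of a coupling.

Classical couplings of Markov chains, such as Griffeath's maximal coupling \cite{griffeath1975}, make the \emph{last} disagreement early. We need the \emph{number} of disagreements to be bounded surely. Hermon and Peres \cite{hermon2018} observed that the coupling and stopping time descriptions of total variation mixing had no known $L^2$ counterpart, and gave one for reversible chains in terms of hitting times. Theorem~\ref{thm:main} gives one in terms of couplings.

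Three of our steps have precedents. The residuals in our construction come from Doeblin splitting \cite{nummelin1978}. That a lower bound on a density limits how far mass must be moved is familiar from Euclidean optimal transport \cite{bjr2007}. The stopping argument in our converse is close in spirit to the escape estimates of \cite{hermon2018}.

\subsection{Contributions}

Throughout, the chain is finite, ergodic and known to the mechanism. Let $\tc$ be the first time at which any two rows of $P^t$ are within $\chi^2$-divergence one.

\noindent\textit{The optimal hard budget.}
The least $K$ for which a private mechanism erases at most $K$ entries almost surely is $\Theta(\min\{N+1,\tc\})$. The constants are absolute, and reversibility is not assumed. Allowing substitutions in place of erasures saves at most a constant factor. In contrast, a private window or causal mechanism sometimes erases everything, unless all rows of $P^N$ are equal.

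\noindent\textit{A three-window mechanism.}
The upper bound is attained by erasing an initial window and at most two further intervals. If the optimal mean is $D_N$, the mechanism can achieve mean $(1+\epsilon)D_N$ with budget $O(\tc+D_N\ln(1/\epsilon))$.

\noindent\textit{The price of the optimal mean.}
For a family of three-state chains, the term $D_N\ln(1/\epsilon)$ is necessary when $\epsilon$ is small and $N$ is large. For these chains, every private mechanism with mean exactly $D_N$ sometimes erases the whole record.

\section{Problem Setting}

Let $P$ be an irreducible and aperiodic transition matrix on a finite set $\sX$ with $|\sX|\ge2$. Let $\pi$ be its stationary distribution and $\pi_{\min}=\min_x\pi(x)$. We write $\PP_u$ for probabilities given $X_0=u$.

A \emph{mechanism} is a channel from $X_{[0:N]}$ to $Y=Y_{[0:N]}$ with $Y_t\in\{X_t,\ast\}$ for all $t$. We assume that $X_0$ has full support. Then \eqref{eq:pp} says that the law of $Y$ under $\PP_u$ does not depend on $u$, and we call such a mechanism \emph{private}. Let
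\[
e(Y)=|\{t:Y_t=\ast\}| .
\]
The \emph{mean} of a mechanism is $\EE[e(Y)]$. Its \emph{budget} is the least $K$ such that $e(Y)\le K$ almost surely. We denote by $D_N$ the least mean, and by $K_N$ the least budget, of a private mechanism.

A \emph{window mechanism} always erases an initial interval and nothing else. A mechanism is \emph{causal} if, for each $t$, the conditional law of $Y_{[0:t]}$ given $X_{[0:N]}$ depends only on $X_{[0:t]}$. The two mechanisms of \cite{source} have both properties.

Finally, let $W_N$ be the least $K$ such that, for any $u,v\in\sX$, the laws of $X_{[0:N]}$ under $\PP_u$ and $\PP_v$ have a coupling with at most $K$ disagreements almost surely. Given a private mechanism, we can draw $Y$ first, and then draw the two trajectories from their conditional laws given $Y$. They agree wherever $Y$ is not erased, so
\begin{equation}\label{eq:WK}
1\le W_N\le K_N .
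\end{equation}

\section{Background on Windows and Mixing Times}

Inequalities between vectors or measures are entrywise, and $|\rho|$ is the total mass of $\rho$. Define
\[
\ell_t(x)=\min_u P^t(u,x),\qquad h_t(x)=\max_u P^t(u,x),
\]
and put $\omega_t=h_t-\ell_t$ and $\alpha_t=|\ell_t|$. Note that $\ell_t\le\pi\le h_t$ and $\ell_0=0$. Let $\bar d(t)$ be the largest total variation distance between two rows of $P^t$, so that $\bar d(t)\le1-\alpha_t$. Applying $P^s$ to a function does not lower its minimum, and multiplies its oscillation by at most $\bar d(s)$. Hence
\begin{equation}\label{eq:mono}
\ell_{r+s}\ge\ell_r,\qquad \omega_{r+s}\le\bar d(s)\,\omega_r .
\end{equation}
We also use $\bar d(r+s)\le\bar d(r)\bar d(s)$ \cite[Ch.~4]{levin2017}.

Every private mechanism satisfies
\begin{equation}\label{eq:single}
\PP(Y_t=x)=\min_u\PP_u(Y_t=x)\le\ell_t(x).
\end{equation}
The sequential Markov redaction (SMR) mechanism of \cite{ye2022,source} attains equality. It erases the window $[0,T-1]$, where $T\ge1$ is the following randomized stopping time. If $X_0=u$, $X_t=x$ and $T\ge t$, then $T=t$ with probability
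\[
\frac{\ell_t(x)-(\ell_{t-1}P)(x)}{P^t(u,x)-(\ell_{t-1}P)(x)} .
\]
This is a probability because $\ell_{t-1}P\le\ell_t\le P^t(u,\cdot)$. Induction on $t$ shows that $\PP_u(T=t,X_t=\cdot)=\ell_t-\ell_{t-1}P$ and
\begin{equation}\label{eq:smr}
\PP_u(T\le t,\ X_t=x)=\ell_t(x).
\end{equation}
Thus the law of $(T,X_T,X_{T+1},\dots)$ does not depend on $u$, and
\begin{equation}\label{eq:DN}
D_N=\EE[\min\{T,N+1\}]=\sum_{t=0}^N(1-\alpha_t).
\end{equation}

The budget is governed by a stronger notion of mixing. Recall that $\chi^2(\mu\|\mu')=\sum_x(\mu(x)-\mu'(x))^2/\mu'(x)$.

\begin{definition}
The \emph{pairwise $\chi^2$ mixing time} $\tc$ and the \emph{uniform mixing time} $t_\infty$ are
\begin{align*}
\tc&=\min\Big\{t:\max_{u,v}\chi^2\big(P^t(u,\cdot)\,\|\,P^t(v,\cdot)\big)\le1\Big\},\\
t_\infty&=\min\Big\{t:\max_{u,x}\big|P^t(u,x)/\pi(x)-1\big|\le\tfrac14\Big\}.
\end{align*}
\end{definition}

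Both are finite and at least $1$. The next example shows that a mechanism can do much better than a window.

\begin{exmp}[Two erasures]\label{ex:binary}
Let $\sX=\{-1,+1\}$ and $P(a,b)=(1+\theta ab)/2$ with $0<\theta\le1/3$. On input $x$, erase $x_0$ and at most one other entry, choosing position $j\ge1$ with probability
\begin{equation}\label{eq:wj}
w_j(x)=\one\{x_j=x_0\}\,\frac{(\theta/2)^j}{\prod_{i=0}^{j}P(x_i,x_{i+1})},
\end{equation}
where $P(x_N,x_{N+1})$ is read as $1/2$. Appendix~\ref{app:ex} shows that $\sum_jw_j\le1$, that the mechanism is private, and that $\PP(Y_j=\ast)=\theta^j=1-\alpha_j$. It therefore has mean $D_N$ and budget at most $2$. Since $w_j$ depends only on $x_{[0:j+1]}$, it can be run with a delay of one symbol.
\end{exmp}

\section{Main Results}

\subsection{The optimal budget}

We first note that no window or causal mechanism has a better tail than SMR.

\begin{prop}\label{prop:causal}
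Every private window mechanism and every private causal mechanism satisfies
\[
\PP(e(Y)>t)\ge1-\alpha_t,\qquad 0\le t\le N .
\]
In particular, its budget is $N+1$ unless all rows of $P^N$ are equal. If $P$ has an eigenvalue other than $0$ and $1$, its budget is $N+1$ for every $N$.
\end{prop}

The proof is in Appendix~\ref{app:cor}. Without these restrictions, the budget is bounded.

\begin{thrm}[Optimal Budget]\label{thm:main}
For every finite ergodic chain with at least two states and every $N\ge0$,
\[
\min\Big\{\frac{N+1}{2},\frac{\tc}{16}\Big\}\le W_N\le K_N\le\min\{N+1,\,85\,\tc\}.
\]
\end{thrm}

The lower bound also limits mechanisms that may alter entries. If the output of such a mechanism is independent of $X_0$ and is almost surely within Hamming distance $K$ of its input, then the argument for \eqref{eq:WK} gives $W_N\le2K$.

Following \cite{source}, call $P$ \emph{transitively invariant} if it is preserved by a group acting transitively on $\sX$. Let $\hat P(x,y)=\pi(y)P(y,x)/\pi(x)$, and let $\lambda$ be the second largest eigenvalue of $P\hat P$.

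\begin{cor}\label{cor:mix}
(i) If $P$ is reversible or transitively invariant, then $t_\infty/6\le\tc\le t_\infty$. Hence $\sup_NK_N$ and $\sup_NW_N$ both lie between $t_\infty/96$ and $85\,t_\infty$.

(ii) If $\lambda<1$, then
\begin{equation}\label{eq:spec}
K_N\le5\left\lceil\frac{\ln(25/\pi_{\min})}{1-\sqrt\lambda}\right\rceil .
\end{equation}
\end{cor}

\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

For comparison, \cite[Thm.~4]{source} bounds the \emph{mean} by $|\sX|/\big(2\sqrt{\pi_{\min}}(1-\sqrt\lambda)\big)$. A logarithmic bound on the mean also follows from standard mixing estimates. The point of \eqref{eq:spec} is that it holds for every realization, and it cannot be improved by more than a constant factor.

\begin{exmp}[Budget far above the mean]\label{ex:lazy}
Fix a positive distribution $\pi$ and $\theta\in[1/2,1)$, and let
\[
P(u,x)=\theta\one\{u=x\}+(1-\theta)\pi(x).
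\]
Here $\sqrt\lambda=\theta$ and $\alpha_t=1-\theta^t$, so $D_N\le1/(1-\theta)$. If $\pi(u)=\pi_{\min}$ and $v\ne u$, the term $x=u$ gives $\chi^2(P^t(u,\cdot)\|P^t(v,\cdot))\ge\theta^{2t}/\pi_{\min}$. Therefore
\[
\tc\ge\frac{\ln(1/\pi_{\min})}{2\ln(1/\theta)}\ge\frac{\ln(1/\pi_{\min})}{4(1-\theta)} .
\]
By Theorem~\ref{thm:main}, the bound \eqref{eq:spec} is tight up to an absolute constant for large $N$. For uniform $\pi$ and $\theta=1/2$, the SST mechanism of \cite{source} has mean below $2$, while $\sup_NK_N=\Theta(\ln|\sX|)$.
\end{exmp}

Part (i) fails without its hypothesis. Appendix~\ref{app:ex} gives chains with $\tc=1$ and arbitrarily large $t_\infty$.

\subsection{Budget versus mean}

Our construction is stated in terms of
\[
G(t)=\sum_{x\in\sX}\frac{h_t(x)^3}{\ell_t(x)^2},
\]
with $G(t)=\infty$ if some $\ell_t(x)$ is zero.

\begin{thrm}[Three-Window Mechanism]\label{thm:mech}
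Let $m\ge1$ satisfy $G(m)\le5/4$; the choice $m=17\,\tc$ always does. For all integers $s,N\ge0$, there is a private mechanism that erases at most three intervals, has budget at most $s+5m$, and satisfies
\[
\EE[e(Y)]\le D_N+\tfrac54\,\bar d(s)\,(s+5m).
\]
\end{thrm}

\begin{cor}\label{cor:eps}
There is an absolute constant $C$ such that, for every $N$ and $0<\epsilon\le1/2$, some private mechanism has mean at most $(1+\epsilon)D_N$ and budget at most $C\big(\tc+D_N\ln(1/\epsilon)\big)$.
\end{cor}

\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

In Example~\ref{ex:binary}, a bounded budget costs nothing in the mean. This is not true in general.

\begin{thrm}[Price of the Optimal Mean]\label{thm:three}
Let $0<p\le1/2$, $\sX=\{-,0,+\}$ and
\[
P=\begin{pmatrix}1-p&p&0\\ p/2&1-p&p/2\\ 0&p&1-p\end{pmatrix}.
\]
Every private mechanism with budget $K\le N$ satisfies
\[
\EE[e(Y)]\ge D_N+(1-p)^K .
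\]
Consequently, mean $D_N$ requires budget $N+1$. For $0<\epsilon\le p^2$, mean at most $(1+\epsilon)D_N$ requires budget at least $\min\{N+1,\frac14D_N\ln(1/\epsilon)\}$.
\end{thrm}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:mech}}

The dependence on $X_0$ is carried by a residual measure whose mass decays geometrically in time. A window mechanism moves this residual to position $j$ by erasing all earlier positions of one record. We instead charge each step to a different record, borrowed from the part of the law that is common to all initial states. A record can supply only as much mass as it has, and this fails at states with a large likelihood ratio. We repair this with a second erasure, placed at the worst such state.

Call a family $(\mu_u)_{u\in\sX}$ of finite measures on $\sX^n$ \emph{redactable} if there are kernels $\Gamma_u$, each erasing at most two coordinates and leaving the rest unchanged, such that $\mu_u\Gamma_u$ does not depend on $u$. A family that does not depend on $u$ is redactable. A finite sum of redactable families is also redactable: on input $z$, choose a summand with probability proportional to its mass at $z$, and use its kernel.

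\begin{lem}\label{lem:swap}
Let $A$ and $B$ be Markov kernels on $\sX^n$. Suppose that for each $z$ there is a set $E(z)$ of at most two coordinates such that samples from $A(z,\cdot)$ and $B(z,\cdot)$ agree with $z$ outside $E(z)$. If $0\le\Phi_u\le\bar\Phi$ for all $u$, then the family $\Phi_uA+(\bar\Phi-\Phi_u)B$ is redactable.
\end{lem}

\begin{proof}
The family is the sum over $z$ of
\[
\Phi_u(z)A(z,\cdot)+\big(\bar\Phi(z)-\Phi_u(z)\big)B(z,\cdot).
\]
Erasing $E(z)$ maps this measure to a point mass of weight $\bar\Phi(z)$, located at a string that does not depend on $u$.
\end{proof}

Let $Q=P^m$, and drop the subscript $m$ from $\ell,h,\omega,\alpha$. Since $G(m)\le5/4$, we have $\ell>0$. Put
\[
\delta=|\omega|,\qquad \nu=\ell/\alpha,\qquad b=h/\ell\ge1 .
\]
From $|h|\ge1$ we get $1-\alpha\le\delta$. From $h^3/\ell^2\ge\ell+3\omega$ we get $G(m)\ge\alpha+3\delta\ge1+2\delta$. Hence
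\begin{equation}\label{eq:const}
1-\alpha\le\delta\le1/8,\qquad |h|\le G(m)\le5/4 .
\end{equation}

Fix $n\ge1$. For a measure $\rho$ on $\sX$ and $1\le j\le n$, define a measure on $\sX^n$ by
\[
\Lambda_j[\rho](z)=\Big(\prod_{i<j}\nu(z_i)\Big)\,\rho(z_j)\prod_{i=j}^{n-1}Q(z_i,z_{i+1}),
\]
and let $\Lambda_{n+1}[\rho]=|\rho|\,\nu^{\otimes n}$. Let $S_j$ be the kernel that replaces coordinate $j$ by an independent sample from $\nu$. For $1\le j\le n$,
\begin{equation}\label{eq:shift}
\Lambda_j[\rho]S_j=\Lambda_{j+1}[\rho Q],\qquad
\Lambda_{j+1}[\ell]\le\alpha^{-1}\Lambda_j[\ell],
\end{equation}
where the inequality uses $\ell(z_{j+1})\le Q(z_j,z_{j+1})$.

For $2\le j\le n$, let $J_j(z)$ be the smallest $i\in\{j,\dots,n\}$ that maximizes $2^{-i}b(z_i)$. Let $R_j$ be the kernel that replaces coordinate $J_j(z)$ by an independent sample from $\nu$. Let $R_1$ and $R_{n+1}$ be the identity. The next lemma shows that resampling this one coordinate turns the moment bound on $b$ into a pointwise bound.

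\begin{lem}\label{lem:dom}
For $2\le j\le n+1$, we have $\Lambda_j[h]R_j\le\frac5\alpha\Lambda_j[\ell]$.
\end{lem}

\begin{proof}
For $j=n+1$ this follows from $|h|\le5/4$. Let $j\le n$, fix $z$, and let $z^{i,x}$ be $z$ with coordinate $i$ replaced by $x$. Then
\begin{equation}\label{eq:pre}
(\Lambda_j[h]R_j)(z)=\sum_{i=j}^n\nu(z_i)\sum_{x:\,J_j(z^{i,x})=i}\Lambda_j[h](z^{i,x}).
\end{equation}
Suppose that $J_j(z^{i,x})=i$. By maximality, $b(z_{i+1})\le2b(x)$ if $i<n$, and $b(z_j)\le2^{j-i}b(x)$ if $i>j$. The products $\Lambda_j[h](z^{i,x})$ and $\Lambda_j[\ell](z)$ differ in at most three factors:
\begin{itemize}
\item The factors entering coordinate $i$ (the initial factors, if $i=j$) have ratio at most $h(x)/\ell(z_i)$.
\item If $i<n$, the factors leaving coordinate $i$ have ratio $Q(x,z_{i+1})/Q(z_i,z_{i+1})\le b(z_{i+1})\le2b(x)$.
\item If $i>j$, the initial factors have ratio $b(z_j)\le2^{j-i}b(x)$.
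\end{itemize}
Since $b\ge1$, in all cases
\[
\frac{\Lambda_j[h](z^{i,x})}{\Lambda_j[\ell](z)}\le2^{1+j-i}\,\frac{h(x)b(x)^2}{\ell(z_i)} .
\]
Substitute this in \eqref{eq:pre}, and use $\nu(z_i)=\ell(z_i)/\alpha$ and $\sum_xh(x)b(x)^2=G(m)$. The result is at most $\frac4\alpha G(m)\Lambda_j[\ell](z)$, which proves the lemma.
\end{proof}

\begin{lem}\label{lem:two}
Let $(r_u)_{u\in\sX}$ be measures of equal mass with $\ell\le r_u\le h$. Then the family $\Lambda_1[r_u]$ is redactable.
\end{lem}

\begin{proof}
Define residuals by $\rho_{1,u}=r_u-\ell$ and
\[
\rho_{j+1,u}(x)=\sum_w\rho_{j,u}(w)\big(Q(w,x)-\ell(x)\big).
\]
Their mass $c_j=|\rho_{j,u}|=c_1(1-\alpha)^{j-1}$ does not depend on $u$, and $c_j\le\delta^j$ by \eqref{eq:const}. It follows that
\[
0\le\rho_{j,u}\le\delta^{j-1}\omega,\qquad \rho_{j,u}Q=\rho_{j+1,u}+c_j\ell .
\]
Put $\Phi_{j,u}=\Lambda_j[\rho_{j,u}]$. For $1\le j\le n$, put $\bar\Phi_j=\delta^{j-1}\Lambda_j[\omega]$, $B_j=S_jR_{j+1}$ and
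\[
F_{j,u}=\Phi_{j,u}R_j+(\bar\Phi_j-\Phi_{j,u})B_j .
\]
For $j<n$, the index $J_{j+1}(z)$ does not depend on $z_j$, and $J_j(z)\in\{j,J_{j+1}(z)\}$ when $j\ge2$. So $R_j$ and $B_j$ change only coordinates in $\{j,J_{j+1}(z)\}$. For $j=n$ they change only coordinate $n$. By Lemma~\ref{lem:swap}, each family $(F_{j,u})_u$ is redactable.

It remains to show that $\Lambda_1[r_u]-\sum_jF_{j,u}$ is nonnegative and does not depend on $u$. By \eqref{eq:shift},
\[
\Phi_{j,u}B_j=\Phi_{j+1,u}R_{j+1}+c_j\Lambda_{j+1}[\ell]R_{j+1}.
\]
The terms that depend on $u$ therefore telescope. Using $\Lambda_1[r_u]=\Lambda_1[\ell]+\Phi_{1,u}$ and $\Phi_{n+1,u}=c_{n+1}\nu^{\otimes n}$, we obtain
\begin{align}
\Lambda_1[r_u]-\sum_{j=1}^nF_{j,u}
={}&\Lambda_1[\ell]-\sum_{j=1}^n\bar\Phi_jB_j+c_{n+1}\nu^{\otimes n}\notag\\
&+\sum_{j=1}^nc_j\Lambda_{j+1}[\ell]R_{j+1}.\label{eq:rest}
\end{align}
The right side does not depend on $u$. Moreover,
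\begin{align*}
\bar\Phi_jB_j&\overset{(a)}{\le}\delta^j\Lambda_{j+1}[h]R_{j+1}
\overset{(b)}{\le}\frac5\alpha\,\delta^j\Lambda_{j+1}[\ell]\\
&\overset{(c)}{\le}\frac5\alpha\Big(\frac\delta\alpha\Big)^j\Lambda_1[\ell],
\end{align*}
where (a) uses \eqref{eq:shift} and $\omega Q\le\delta h$, (b) is Lemma~\ref{lem:dom}, and (c) iterates the inequality in \eqref{eq:shift}. By \eqref{eq:const}, $5/\alpha\le40/7$ and $\delta/\alpha\le1/7$. Hence $\sum_j\bar\Phi_jB_j\le\frac{20}{21}\Lambda_1[\ell]$, and \eqref{eq:rest} is nonnegative.
\end{proof}

We can now build the mechanism. Let $L=s+m$ and $\eta=\bar d(s)$. If $N<L$ or $\eta=0$, then SMR has budget at most $L$ and mean $D_N$, and we use it. Assume otherwise. We may extend the record by simulation to a horizon $L+(n-1)m\ge N$, and discard the added positions from the output.

Run the stopping rule $T$ up to time $L$. If $T\le L$, toss a coin with heads probability $\eta\,\ell(X_L)/\ell_L(X_L)$, which is at most $1$ by \eqref{eq:mono}. Let $\sE$ be the event that $T>L$ or the coin shows heads.

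\emph{Outside $\sE$}, erase $[0,T-1]$. The event $\sE^c$ and the output on it are determined by $(T,X_T,X_{T+1},\dots)$ and the coin. So this part of the output law does not depend on $u$. It contributes at most $D_N$ to the mean, by \eqref{eq:DN}, and has at most $L$ erasures.

\emph{On $\sE$}, equation \eqref{eq:smr} gives $\PP_u(\sE,X_L=x)=\eta\,r_u(x)$, where
\[
r_u=\ell+\big(P^L(u,\cdot)-\ell_L\big)/\eta .
\]
These measures have equal mass, and $\ell\le r_u\le h$ because $\omega_L\le\eta\,\omega$. The event $\sE$ is decided by time $L$. Thus, on $\sE$, the skeleton $Z_j=X_{L+(j-1)m}$, $1\le j\le n$, has the sub-probability law $\eta\Lambda_1[r_u]$. Apply to it the kernel $\Gamma_{X_0}$ of Lemma~\ref{lem:two}. Release the skeleton entries that survive, and the entries between any two consecutive skeleton points that both survive. Erase everything else.

Given $\sE$, $X_0$, the skeleton and its redaction, the segments between consecutive skeleton points are independent Markov bridges whose laws depend only on their endpoints. The output is therefore obtained from the redacted skeleton through a channel that does not depend on $u$. So this part of the output law does not depend on $u$ either, and the mechanism is private.

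On $\sE$, the erased set is the union of $[0,L-1]$ and at most two intervals of at most $2m-1$ points each. Its size is at most $s+5m$. Finally, $\PP_u(\sE)=\eta|r_u|\le\frac54\eta$, which gives the bound on the mean. That $m=17\,\tc$ is admissible follows from Lemmas~\ref{lem:H} and~\ref{lem:boot} below, whose proofs do not use this subsection. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Call an integer $t\ge1$ \emph{good} if $\bar d(t)\le1/2$ and
\begin{equation}\label{eq:H}
\big(P^tf(u)\big)^2\le4\,P^tf(v)
\end{equation}
for all $u,v\in\sX$ and all $f:\sX\to[0,1]$.

\begin{lem}\label{lem:H}
The time $\tc$ is good. If $2W_N\le N$, then $2W_N$ is good.
\end{lem}

\begin{proof}
Let $t=\tc$. By the Cauchy--Schwarz inequality, $\bar d(t)\le1/2$ and $(P^tf(u))^2\le2P^t(f^2)(v)\le2P^tf(v)$.

Now let $K=W_N$ and $t=2K\le N$. Fix $u,v$ and $f$, and put $a=P^tf(u)$ and $a'=P^tf(v)$. Couple trajectories $X$ from $u$ and $X'$ from $v$ with at most $K$ disagreements. For $0\le i\le t$, let
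\[
M_i=P^{t-i}f(X_i),\qquad M_i'=P^{t-i}f(X_i').
\]
Each sequence is a $[0,1]$-valued martingale in the filtration of its own trajectory. Their means are $a$ and $a'$, and they differ at no more than $K$ indices. Thus
\[
(2K+1)|a-a'|=\Big|\EE\sum_{i=0}^t(M_i-M_i')\Big|\le K,
\]
which gives $\bar d(t)\le1/2$.

The sequences agree at $K+1$ or more indices, so $(K+1)\min_iM_i\le\sum_iM_i'$. Taking expectations gives $\EE\min_iM_i\le2a'$. For $0<\gamma<a$, stop $M$ when it is first at most $\gamma$, or at time $t$ if that never happens. Optional stopping gives $a\le\gamma+\PP(\min_iM_i>\gamma)$. Hence
\[
2a'\ge\EE\min_iM_i\ge\int_0^a(a-\gamma)\,d\gamma=\frac{a^2}{2},
\]
which is \eqref{eq:H}.
\end{proof}

\begin{lem}\label{lem:boot}
If $t$ is good, then $\tc\le8t$ and $G(17t)\le5/4$.
\end{lem}

\begin{proof}
By scaling, \eqref{eq:H} implies that every $f\ge0$ satisfies
\begin{equation}\label{eq:H2}
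(\max P^tf)^2\le4\,(\max f)(\min P^tf).
\end{equation}
Note that $\min P^tf\le\sum_x\pi(x)f(x)$. For $A\subseteq\sX$, apply \eqref{eq:H2} first to $f=\one_A$ and then to $f=P^t\one_A$. This gives $\max_uP^t(u,A)\le2\pi(A)^{1/2}$, and then
\[
P^{2t}(u,A)^2\le8\,\pi(A)^{3/2}\qquad\text{for all }u .
\]
Fix $u$ and let $A_\gamma=\{x:P^{2t}(u,x)>\gamma\pi(x)\}$. Since $\pi(A_\gamma)\le P^{2t}(u,A_\gamma)/\gamma$, the last bound yields $P^{2t}(u,A_\gamma)\le64\gamma^{-3}$. Therefore
\begin{align}
\sum_x\frac{P^{2t}(u,x)^2}{\pi(x)}&=\int_0^\infty P^{2t}(u,A_\gamma)\,d\gamma\notag\\
&\le\int_0^\infty\min\{1,64\gamma^{-3}\}\,d\gamma=6 .\label{eq:six}
\end{align}
By \eqref{eq:six} and the Cauchy--Schwarz inequality,
\[
P^{4t}(u,x)^2\le6\sum_w\pi(w)P^{2t}(w,x)^2 .
\]
The right side does not involve $u$, so it also bounds $h_{4t}(x)^2$. Using \eqref{eq:six} again,
\[
\sum_x\frac{h_{4t}(x)^2}{\pi(x)}\le36,\qquad\text{and hence}\qquad|h_{4t}|\le6 .
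\]
Next apply \eqref{eq:H2} to $f=P^{4t}(\cdot,x)$. This gives $h_{5t}^2\le4h_{4t}\ell_{5t}$, and in particular $\ell_{5t}>0$. Since $h_{5t}\ge\pi$,
\[
\sum_x\frac{h_{5t}(x)^2}{\ell_{5t}(x)}\le24,\qquad
G(5t)\le16\sum_x\frac{h_{4t}(x)^2}{h_{5t}(x)}\le576 .
\]

Finally, we use \eqref{eq:mono} and $\bar d(kt)\le2^{-k}$. The $\chi^2$-divergence between two rows of $P^{8t}$ is at most
\[
\sum_x\frac{\omega_{8t}(x)^2}{\ell_{8t}(x)}\le2^{-6}\cdot24<1 .
\]
For any time $r$ with $\ell_r>0$,
\[
G(r)=\alpha_r+\sum_x\Big(3\omega_r+\frac{3\omega_r^2}{\ell_r}+\frac{\omega_r^3}{\ell_r^2}\Big)(x).
\]
By \eqref{eq:mono}, this gives $G(r+s)\le1+\bar d(s)G(r)$. Thus $G(17t)\le1+2^{-12}\cdot576<5/4$.
\end{proof}

If $2W_N>N$, then $W_N\ge(N+1)/2$. Otherwise, Lemmas~\ref{lem:H} and~\ref{lem:boot} give $\tc\le16W_N$. This proves the lower bound, and the middle inequality is \eqref{eq:WK}. The same lemmas give $G(17\,\tc)\le5/4$, so Theorem~\ref{thm:mech} with $s=0$ gives $K_N\le85\,\tc$. Erasing everything gives $K_N\le N+1$. \hfill$\square$

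\subsection{Proof of Theorem~\ref{thm:three}}

The process $\one\{X_t=0\}$ is a symmetric binary chain that flips with probability $p\le1/2$. Hence $\ell_t(0)=P^t(-,0)$ for all $t$. By \eqref{eq:DN},
\[
\EE[e(Y)]-D_N=\sum_{t=0}^N\sum_x\big(\ell_t(x)-\PP(Y_t=x)\big),
\]
and every term is nonnegative by \eqref{eq:single}. Keeping only $x=0$,
\begin{equation}\label{eq:excess}
\EE[e(Y)]-D_N\ge\sum_{t=0}^N\PP_-(X_t=0,\ Y_t=\ast).
\end{equation}
Let $\mathcal A$ be the event that $Y_t\in\{+,\ast\}$ for all $t\le K$. By privacy,
\[
\PP_-(\mathcal A)=\PP_+(\mathcal A)\ge\PP_+(X_0=\dots=X_K=+)=(1-p)^K .
\]
On $\mathcal A$, at least one of $Y_0,\dots,Y_K$ equals $+$, because the budget is $K$. A trajectory from $-$ must then visit $0$ before time $K$, and on $\mathcal A$ that visit is erased. So the right side of \eqref{eq:excess} is at least $(1-p)^K$.

For the last claim, $\alpha_1=p$ and Doeblin's bound $1-\alpha_t\le(1-\alpha_1)^t$ give $D_N\le1/p$. If the mean is at most $(1+\epsilon)D_N$ and $K\le N$, then
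\[
e^{-2pK}\le(1-p)^K\le\epsilon/p\le\sqrt\epsilon .
\]
Hence $K\ge\ln(1/\epsilon)/(4p)\ge\frac14D_N\ln(1/\epsilon)$. \hfill$\square$

\section{Discussion and Conclusion}

For a known finite ergodic chain, the constant average distortion of \cite{source} can be strengthened to a constant worst-case distortion. The optimal constant is of the order of $\tc$. For the transitively invariant chains of \cite{source}, separation from stationarity determines the mean, whereas uniform mixing determines the order of the budget.

We have not optimized the constants $1/16$ and $85$, and we do not know the exact value of $K_N$ even for all binary chains. Our general mechanism looks ahead in the record. Proposition~\ref{prop:causal} shows that some look-ahead is usually needed, and Example~\ref{ex:binary} shows that one symbol can be enough. The tradeoff between look-ahead and budget is open.

\onecolumn
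\appendices

\section{Proofs of Proposition~\ref{prop:causal} and the Corollaries}\label{app:cor}

\begin{proof}[Proof of Proposition~\ref{prop:causal}]
Let $\tau$ be the first released position, with $\tau=N+1$ if there is none. Then $e(Y)\ge\tau$, so it suffices to show that $\PP(\tau\le t)\le\alpha_t$. For a window mechanism, $\{\tau\le t\}=\{Y_t\ne\ast\}$, and we apply \eqref{eq:single}. For a causal mechanism, the Markov property gives
\[
\PP_u(\tau\le t,\ X_t=x)=\sum_{i\le t}\sum_{w}\PP_u(\tau=i,\ Y_i=w)\,P^{t-i}(w,x).
\]
By privacy, the right side does not depend on $u$. It is therefore at most $\ell_t(x)$, and we sum over $x$. Finally, $\alpha_N=1$ only if all rows of $P^N$ are equal, and in that case $P$ has no eigenvalue other than $0$ and $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
(i) At time $t_\infty$, any two rows have $\chi^2$-divergence at most $(1/2)^2/(3/4)<1$. So $\tc\le t_\infty$.

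For the other direction, let $t=\tc$, write $g_r(u,x)=P^r(u,x)/\pi(x)-1$, and take norms in $L^2(\pi)$. Since $\chi^2$ is convex in its second argument and $\pi$ is a mixture of the rows of $P^t$, we have $\|g_t(u,\cdot)\|\le1$ for all $u$. Write $P^{2t}(u,\cdot)-\pi=c(\mu-\mu')$, where $\mu,\mu'$ are probability vectors and $0\le c\le\bar d(2t)\le1/4$. Then
\[
\|g_{3t}(u,\cdot)\|=c\,\Big\|\sum_w\big(\mu(w)-\mu'(w)\big)g_t(w,\cdot)\Big\|\le\frac12 .
\]
The same bound holds for $\|g_{3t}(\cdot,x)\|$. In the reversible case, this is because $g_{3t}$ is symmetric. In the transitively invariant case, $\|g_{3t}(\cdot,x)\|^2$ does not depend on $x$, and its $\pi$-average over $x$ equals the $\pi$-average of $\|g_{3t}(u,\cdot)\|^2$ over $u$. Hence
\[
|g_{6t}(u,x)|=\Big|\sum_w\pi(w)\,g_{3t}(u,w)\,g_{3t}(w,x)\Big|\le\frac14 ,
\]
and $t_\infty\le6\,\tc$. The bounds on $\sup_NK_N$ and $\sup_NW_N$ now follow from Theorem~\ref{thm:main}.

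(ii) As in \cite{fill1991}, $\hat P$ is the adjoint of $P$ in $L^2(\pi)$, so $P$ has norm $\sqrt\lambda$ on functions of mean zero. Pairing with $\one_{\{u\}}/\pi(u)$ and $\one_{\{x\}}/\pi(x)$ gives $|g_r(u,x)|\le\lambda^{r/2}/\pi_{\min}$. For $m=\lceil\ln(25/\pi_{\min})/(1-\sqrt\lambda)\rceil$, this gives $|g_m|\le1/25$. Thus $G(m)\le(26/25)^3(25/24)^2<5/4$, and we apply Theorem~\ref{thm:mech} with $s=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
Let $D=D_N\ge1$, $t_0=\lfloor2D\rfloor$ and $m=17\,\tc$. If $t_0>N$, then SMR has mean $D$ and budget at most $N+1\le2D$. Otherwise, since $\alpha_t$ is nondecreasing, \eqref{eq:DN} gives
\[
\bar d(t_0)\le1-\alpha_{t_0}\le\frac{D}{t_0+1}\le\frac12 .
\]
Let $k$ be the least positive integer with $2^{-k}(3k+7m/D)\le\epsilon$, so that $k=O\big(\ln(1/\epsilon)+\ln(1+m/D)\big)$. Apply Theorem~\ref{thm:mech} with $s=kt_0$. The mean exceeds $D$ by at most $\frac54\,2^{-k}(2kD+5m)\le\epsilon D$. The budget is at most $2kD+5m=O\big(D\ln(1/\epsilon)+m\big)$, because $D\ln(1+m/D)\le m$.
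\end{proof}

\section{Details of the Examples}\label{app:ex}

\subsection{The mechanism of Example~\ref{ex:binary}}

Assume $N\ge1$. We first check that the probabilities \eqref{eq:wj} sum to at most one. Let $V_{N+1}=0$ and
\[
V_j=\frac{\theta/2}{P(x_j,x_{j+1})}\big(\one\{x_j=x_0\}+V_{j+1}\big),\qquad1\le j\le N,
\]
so that $\sum_jw_j=V_1/P(x_0,x_1)$. We claim that $V_j\le2\theta$ if $x_j=x_0$, and $V_j\le\theta$ otherwise. This is clear for $j=N$. For $j<N$, the prefactor is at most $\theta$ if $x_{j+1}=x_j$, and at most $3\theta/2$ otherwise. Using $\theta\le1/3$ and backward induction,
\[
V_j\le\max\Big\{\theta\cdot\frac53,\ \frac{3\theta}2\cdot\frac43\Big\}=2\theta\quad\text{if }x_j=x_0,\qquad
V_j\le\max\Big\{\theta\cdot\frac13,\ \frac{3\theta}2\cdot\frac23\Big\}=\theta\quad\text{if }x_j\ne x_0 .
\]
Since $2\theta\le(1+\theta)/2$ and $\theta\le(1-\theta)/2$, we get $V_1\le P(x_0,x_1)$.

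Now write $x=(x_1,\dots,x_N)$, and put $\phi_j(x)=(\theta/2)^j\prod_{i=j+1}^{N-1}P(x_i,x_{i+1})$ for $j<N$ and $\phi_N(x)=2(\theta/2)^N$. Under $\PP_u$, the probability that the input is $x$ and position $j$ is chosen equals $\one\{x_j=u\}\phi_j(x)$. Since $\phi_j$ does not depend on $x_j$, each output with position $j$ erased has the same probability for both values of $u$. Summing $\phi_j$ over the other coordinates gives $\PP(Y_j=\ast)=\theta^j$.

It remains to consider the output $(\ast,x)$, whose probability is $\PP_u(x)-\sum_{j:x_j=u}\phi_j(x)$. Let
\[
\Delta_j(x)=2(\theta/2)^j\,x_j\prod_{i=j}^{N-1}P(x_i,x_{i+1})\quad(1\le j\le N),\qquad\Delta_{N+1}=0 .
\]
The identity $2x_jP(x_j,x_{j+1})=x_j+\theta x_{j+1}$ gives $\Delta_j-\Delta_{j+1}=x_j\phi_j$. Therefore $\PP_{+1}(x)-\PP_{-1}(x)=\Delta_1(x)=\sum_jx_j\phi_j(x)$, and this output too has the same probability for both values of $u$.

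\subsection{Chains with $\tc=1$ and large $t_\infty$}

Fix $n\ge2$, let $\sX=\{0,\dots,n\}$, and let $\xi>0$ be small. Put $\xi_i=\xi^{4^i}$ for $0\le i<n$, and $\xi_n=0$. Let $\sigma$ be the distribution with $\sigma(i+1)=\xi_i^{3/2}$ for $0\le i<n$ and the remaining mass at $0$. Define
\[
P(i,x)=(1-\xi_i)\sigma(x)+\xi_i\one\{x=i+1\}.
\]
For any $u$ and $v$,
\[
\sum_x\frac{P(u,x)^2}{P(v,x)}\le\frac{1+2\xi_u+\xi_u^{1/2}}{1-\xi},
\]
so $\tc=1$ for small $\xi$. Stationarity gives $\pi(i+1)\le\xi_i^{3/2}+\xi_i\pi(i)$. Since $\xi_i^{3/2}\le\xi_0\cdots\xi_i$, induction gives $\pi(i)\le(i+1)\,\xi_0\cdots\xi_{i-1}$. For $1\le t<n$, we then have
\[
\frac{P^t(1,t+1)}{\pi(t+1)}\ge\frac{\xi_1\cdots\xi_t}{\pi(t+1)}\ge\frac1{(t+2)\,\xi}.
\]
Hence $t_\infty\ge n$ for small $\xi$, while $K_N\le85$ for every $N$ by Theorem~\ref{thm:main}.

\end{document}
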